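# The Round Complexity of Decentralized Complete Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized dictionary learning, networked nodes learn a common sparsifying basis by repeatedly averaging statistics of their local data. We determine the order of the number of averaging rounds that this requires. Consider an orthogonal $n\times n$ dictionary, $p$ Bernoulli–Gaussian samples, and messages of $n^2\operatorname{polylog}n$ numbers. If each average is known up to Gaussian noise at the scale of its sampling error, the optimal number of rounds is $\Theta(1+\log n/\log(p/n^2))$ whenever $p\ge n^2\operatorname{polylog}n$. The lower bound allows adaptively chosen, non-polynomial statistics and unlimited computation. It is matched by a polynomial-time algorithm, which also works on the actual samples and recovers every atom in $R$ rounds from $\tilde O(n^{2+1/R})$ samples without a warm start. In contrast, $\ell^4$-norm maximization by matching, stretching, and projection needs $\Omega(n/\log n)$ rounds from a random start, even at sample sizes for which one round suffices.

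## I. Introduction

Dictionary learning (DL) seeks a basis in which observed signals are sparse. When the signals are spread over a network, collecting them at one node may be too expensive or not permitted. The usual alternative is to let every node evaluate a statistic on its own samples, average these statistics by consensus, and use the result to choose the next statistic. Each such round takes a network-wide computation. The basic question is therefore how many rounds are needed when a message is about as large as the dictionary.

Lu and Lian [1] addressed this cost with DMSP, a decentralized form of the matching, stretching, and projection (MSP) algorithm of Zhai et al. [2]. They argued for it by the super-linear local rate of MSP, and analyzed how closely DMSP tracks MSP near a solution. That leaves open the number of rounds needed from a cold start, both by DMSP and by the best algorithm of its kind.

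### A. Previous Work

Decentralized DL methods include Cloud K-SVD [3], D⁴L [4], DESTINY [5], and DMSP. Their guarantees concern stationarity or closeness to a centralized iteration. In the related problem of independent component analysis (ICA), Bing, Jin, and Zhang [6] aggregate estimates computed separately by clients, and Sheehan and Davies [7] show that an $O(n^2)$-dimensional sketch determines the cumulant tensor.

In the centralized setting, Sun, Qu, and Wright [8] proved efficient recovery at linear sparsity. Boumal [9] and Jin [10] showed that the population $\ell^4$ objective has no spurious local maximizer. Auddy and Yuan [11] showed that order $n$ samples suffice for ICA with unlimited computation, and that about $n^2$ are necessary for low-degree algorithms and sufficient in polynomial time. These works do not address rounds.

The closest lower bounds are those of Simchowitz, El Alaoui, and Recht [12] and of Kacham and Woodruff [13]. They bound the growth per round of the information in adaptive linear measurements of a low-rank spike, and we follow this outline. Related bounds treat communication in tensor PCA [14] and statistical queries with one non-Gaussian direction [15]. Two difficulties are specific to DL:

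- The data are non-Gaussian in all $n$ directions, and the mean of a general statistic depends nonlinearly on all atoms together.
- A protocol can concentrate on a few atoms, and quartic statistics then amplify its knowledge of them super-linearly. A growth bound must exploit the fact that this cannot be done for most atoms at once.

### B. Our Contributions

- We prove that a protocol with $R$ rounds of $\tilde O(n^2)$ noisy averages needs $\tilde\Omega(n^{2+1/(8R-7)})$ samples to recover any fixed fraction of the atoms. To our knowledge, this is the first round lower bound for DL.
- We give a polynomial-time algorithm that uses $R$ rounds and $\tilde O(n^{2+1/R})$ samples. The two bounds determine the number of rounds up to a constant factor. They also give the exact sample exponent $3$ for one round, and $5/2$ for two rounds of quartic statistics.
- We prove that MSP, and hence DMSP with exact consensus, needs $\Omega(\min\{n/\log n,\ p/n^2\})$ rounds from a random start.

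### Notations

$|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. $\|\cdot\|_q$ is the entrywise norm of a matrix, or the $L^q$ norm of a function under Haar measure. $\mathcal P(M)$ is the orthogonal polar factor of $M$. For a function of an orthogonal matrix, $\partial_{ij}$ is the derivative along the rotation of columns $i$ and $j$, and $\Delta=\sum_{i<j}\partial_{ij}^2$. Constants $c,C>0$ may change from line to line and depend only on the fixed parameters $\theta$ and $a$ below. Throughout, $n$ is sufficiently large and $\Lambda=\log^3n$.

## II. Problem Formulation

Fix $\theta\in(0,1)$. Let $x\in\mathbb R^n$ have independent entries, each $\mathcal N(0,1/\theta)$ with probability $\theta$ and zero otherwise. We call these BG entries. They have variance one and excess kurtosis $\kappa=3(1-\theta)/\theta$.

As in [1], [2], the dictionary is $D=[d_1,\dots,d_n]\in\mathrm O(n)$, and the network holds $p$ independent samples from the law $P_D$ of $y=Dx$. We use their recovery error

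$$\operatorname{err}(\hat D)=1-\tfrac1n\|\hat D^{\mathsf T}D\|_4^4,\qquad \hat D\in\mathrm O(n).$$

Fix $a\ge4$. A locally Lipschitz map $\phi:\mathbb R^n\to\mathbb R^b$ is an *admissible statistic* if

$$\operatorname{Cov}_{P_{D'}}(\phi)\preceq I\ \text{ for all }D'\in\mathrm O(n),\qquad \|\nabla\phi(y)\|\le(n+|y|)^a .\tag{1}$$

The first condition fixes the scale. The second permits, for example, signs and hard thresholds ramped over an inverse-polynomial width.

An *$R$-round protocol with bandwidth $b$* chooses admissible statistics $\phi_1,\dots,\phi_R$ and then outputs $\hat D$. Each choice is an arbitrary measurable function of a random seed and the earlier answers. We consider two kinds of answers.

- **Sample model.** The samples are split into $R$ equal batches, and $Z_t$ is the average of $\phi_t$ over batch $t$.
- **Gaussian model.** With independent $\xi_t\sim\mathcal N(0,I_b)$,

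$$Z_t=F_t(D)+p^{-1/2}\xi_t,\qquad F_t(D)=\mathbb E_{P_D}\phi_t .\tag{2}$$

The noise in (2) has the covariance that (1) guarantees for an average of $p$ fresh samples. Our algorithm works in both models, while the general lower bound is for the Gaussian model. Some restriction of this kind is necessary. Exact averages can encode raw samples, and $O(n)$ raw samples already suffice with unlimited computation [11].

## III. Cumulant-Based Orthogonal Complete Dictionary Learning Algorithm

### A. $\ell^4$-Based Dictionary Learning Algorithms

With $Y$ the matrix of all samples, MSP iterates

$$A^{(t+1)}=\mathcal P\big((A^{(t)}Y)^{\circ3}Y^{\mathsf T}\big),\tag{3}$$

where $\circ3$ is the entrywise cube. DMSP computes the argument of $\mathcal P$ by consensus, so one iteration is one round with $b=n^2$. At a random start, the cubic signal in (3) is smaller than the linear term by a factor of order $n$. Theorem 6 shows that this makes the iteration slow.

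### B. Decentralized Cumulant Iteration

For a symmetric matrix $M$, let

$$\Phi_M(y)=\kappa^{-1}\big(\langle M,yy^{\mathsf T}-I\rangle(yy^{\mathsf T}-I)-2M\big).$$

A computation of fourth moments in the basis $D$ gives

$$\mathbb E\,\Phi_M(y)=\mathcal TM:=\sum_i(d_i^{\mathsf T}Md_i)\,d_id_i^{\mathsf T}.$$

This is the cumulant operator of Cardoso and Souloumiac [16]. It is an orthogonal projection, so applying an estimate of it again preserves the signal and shrinks the previous error. Step 3 below adapts the random-contraction rounding of [17], [18]. Let $L=\lceil C\log n\rceil$ with $C$ large, and let $\gamma=\sqrt{2\log n}/(20\sqrt L)$, which is of constant order.

**Algorithm 1 (Decentralized cumulant iteration).**

1. From a shared seed, form $M_l^{(0)}=(G_l+G_l^{\mathsf T})/2$ for $l\le L$, where the $G_l$ are independent standard Gaussian matrices.
2. For $t=1,\dots,R$, use one round to compute, for all $l$, the average $M_l^{(t)}$ of $\Phi_{M_l^{(t-1)}}$.
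3. Locally, repeat $n^2$ times: draw $z\sim\mathcal N(0,I_L)$ and form $H(z)=\sum_lz_lM_l^{(R)}/(|z|\sqrt L)$. Keep its top unit eigenvector if the top eigenvalue gap is at least $\gamma$ and the vector has absolute inner product at most $1/2$ with all vectors already kept.
4. Output the polar factor of the matrix of kept vectors.

## IV. Round Complexity Analysis

**Theorem 1 (Informal version of Theorem 5).** *With about $n^2$ numbers averaged per round, the sample size needed to learn the dictionary in $R$ rounds is $n^{2+\Theta(1/R)}$, up to logarithmic factors.*

We begin with the upper bound.

**Theorem 2.** *Let $0<\varepsilon\le c$, $1\le R\le\log n$, and $p\ge C\varepsilon^{-2}R\,n^{2+1/R}\log^3n$. In either model and for every $D$, the following holds with probability at least $1-1/n$. Algorithm 1, which has bandwidth $Ln^2$, keeps exactly one vector within $C\varepsilon$ of $\pm d_i$ for each $i$, and no others. Its output satisfies $\operatorname{err}(\hat D)\le C\varepsilon^2$.*

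The proof is in Appendix B. It also shows that averages accurate to $\varepsilon n^{-7}$ suffice. Push-Sum converges geometrically on uniformly strongly connected time-varying digraphs [19], so each round takes logarithmically many consensus steps, up to a factor depending on the network.

For the lower bound, let $D$ be Haar distributed and let $b\ge n^2$. Set

$$\lambda=1+pb/n^4,\qquad K_t=(\lambda\Lambda^6)^t .$$

Let $e(R)=8R-7$. If all statistics are polynomials of degree at most four, take $e(R)=\max\{1,2R-2\}$ instead. Our hypothesis will be

$$(\lambda\Lambda^9)^{e(R)}\le n.\tag{4}$$

It implies $R\le\log n$, $p\le n^3$, and $b\le n^5$.

We analyze an observer who sees the answers and is also told the atoms on which the protocol concentrates. This resembles the fixing of coordinates in lifting theorems [20], but our revelation is randomized so that it does not distort the law of the other atoms.

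Let $I_0=[n]$, and let the history $\mathcal H_0$ be the seed. In round $t$, choose an $\mathcal H_{t-1}$-measurable matrix $W_t\succeq0$ with $\operatorname{tr}W_t\le1$. Each $i\in I_{t-1}$ stays in the hidden set $I_t$, independently, with probability

$$\exp\big(-(n/\Lambda)\,d_i^{\mathsf T}W_td_i\big).\tag{5}$$

The history $\mathcal H_t$ consists of $\mathcal H_{t-1}$, $I_t$, the atoms outside $I_t$, and $Z_t$.

Call a function *regular* if its derivatives of orders $1$ to $6$ are bounded by $(n+|y|)^C$.

**Theorem 3.** *Assume (4), and consider a protocol in the Gaussian model whose statistics are smooth and regular, with covariance at most $2I$ under every $P_{D'}$. Given $\mathcal H_t$, the hidden atoms have density*

$$f_t(D)\propto\exp\Big(-\frac p2\sum_{s\le t}|Z_s-F_s(D)|^2\Big)\tag{6}$$

*with respect to the Haar measure on orthonormal bases of their span. Moreover, the $W_t$ can be chosen so that, for each $t\le R$,*

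$$|I_t|\ge n-2tn/\Lambda,\qquad\max_{i,j\in I_t}|\partial_{ij}\log f_t(D)|^2\le K_t\tag{7}$$

*fails with probability $\delta_t\le n^{Ct}e^{-\Lambda}$.*

The proof is in Appendix C. The point is that $K_t$ is linear in $K_{t-1}$, whatever statistics are used. As long as $K_t\ll n$, the hidden atoms cannot be located.

**Theorem 4.** *Let $b\ge n^2$ and assume (4). For Haar distributed $D$, every $R$-round protocol with bandwidth $b$ in the Gaussian model satisfies*

$$\operatorname{err}(\hat D)\ge1-C/\log^2n$$

*with probability at least $1-1/n$.*

The proof is in Appendix D. Combining the two bounds gives the main result.

**Theorem 5 (Round complexity).** *Fix $B\ge2$. Let $Ln^2\le b\le n^2\log^Bn$ and $p\ge n^2\log^{B+28}n$. Let $R^*$ be the least number of rounds in which a protocol in the Gaussian model can achieve $\operatorname{err}\le1/10$ with probability $2/3$ for every $D$. Then*

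$$R^*=\Theta\Big(1+\frac{\log n}{\log(p/n^2)}\Big),$$

*and Algorithm 1 attains this order in polynomial time.*

*Proof.* Put $\rho=p/n^2$. Theorem 2 applies with $R=\lceil2\log n/\log\rho\rceil$ and a small constant $\varepsilon$. Since $\lambda\Lambda^9\le\rho^2$, Theorem 4 forces $8R^*-7>\log n/(2\log\rho)$. ∎

Finally, we return to the $\ell^4$ iteration on actual samples.

**Theorem 6.** *Run (3) on $p$ samples from an independent Haar start. With probability at least $1-1/n$,*

$$\operatorname{err}\big(A^{(t)\mathsf T}\big)\ge1-\frac{C\log n}n\qquad\text{for all }t\le c\min\Big\{\frac n{\log n},\frac p{n^2}\Big\}.$$

The proof is in Appendix E. This asymptotic statement concerns the initial phase and is consistent with the local rates in [1], [2]. Slow escape from a random start is known for tensor PCA on the sphere [21].

## V. Conclusion

In the Gaussian model with dictionary-sized messages, $n^2\operatorname{polylog}n$ samples require $\Theta(\log n/\log\log n)$ rounds, and $n^{2+\beta}$ samples require $\Theta(1+1/\beta)$ rounds. For fixed $\beta>0$, DMSP with exact consensus takes polynomially many rounds.

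We have not determined the exact sample exponent for general $R$, which lies between $2+1/(8R-7)$ and $2+1/R$. It is also open whether the lower bound holds for empirical averages with added noise.

## Appendix A: Lemmas for the Round Complexity Analysis

Give $\mathrm{SO}(m)$ the metric in which the $\partial_{ij}$ are orthonormal. Its Ricci curvature is $(m-2)/2$, which has these standard consequences [22].

- **(F1)** A function that is 1-Lipschitz in $\|\cdot\|_F$ deviates from its mean by $u$ with probability at most $2e^{-cmu^2}$.
- **(F2)** If $\Delta G=-\eta G$ and $q\ge2$, then $\|G\|_q\le q^{\eta/(m-2)}\|G\|_2$. This includes vector-valued $G$, since the heat semigroup is positive.
- **(F3)** A set of measure $w\le1/2$ has boundary measure at least $cw\sqrt{m\log(1/w)}$.
- **(F4)** $\|\nabla e^{u\Delta}G\|_\infty\le e^{-(m-2)u/2}\|\nabla G\|_\infty$.

Let $\mathsf H_k$ be the space of degree-$k$ spherical harmonics on $S^{m-1}$, so $c_km^k\le\dim\mathsf H_k\le m^k$. Let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$. The reproducing kernel of $\mathsf H_k$ is $(\dim\mathsf H_k)P_k(\langle z,z'\rangle)$. For $h\in\mathsf H_k$, Schur orthogonality and Laplace's formula [23] give

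$$\mathbb E_O\,h(Oz)h(Oz')=\|h\|_2^2P_k(\langle z,z'\rangle),\qquad|P_k(w)|\le\mathbb E\big(w^2+(1-w^2)u^2\big)^{k/2},\tag{8}$$

where $u$ is a coordinate of a uniform point of $S^{m-2}$.

In this appendix, $\theta n/4\le m\le n$.

**Lemma 7.** *Let $f$ be a smooth positive probability density on $\mathrm{SO}(m)$, let $J\subset[m]$ with $|J|\le4$, and let $K\ge1$. Put*

$$\sigma^2=\sum_{i\in J}\sum_{j\ne i}(\partial_{ij}\log f)^2,\qquad\delta=\mathbb E_f\big[\sigma\mathbf 1\{\sigma^2>mK\}\big].$$

*If an event depends only on the columns in $J$ and has Haar measure at most $e^{-CK}$, then its probability under $f$ is at most $2e^{-K}+2\delta$.*

*Proof.* Let $\bar f$ be the average of $f$ over rotations of the columns outside $J$. Its derivatives along those rotations vanish, and the norm of the remaining gradient components is invariant under them. Hence $|\nabla\bar f|$ is at most the corresponding average of $f\sigma$.

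Let $M(u)=\int_{\bar f>u}\bar f$ for $u\ge2$. Each set $\{\bar f>v\}$ with $v\ge u$ has measure at most $1/u$. By the coarea formula and (F3),

$$c\sqrt{m\log u}\int(\bar f-u)_+\le\int_{\bar f>u}|\nabla\bar f|\le\sqrt{mK}\,M(u)+\delta .$$

Also $M(2u)\le2\int(\bar f-u)_+$. Thus $M(2u)\le M(u)/2+\delta$ once $\log u\ge C'K$. After $\lceil2K\rceil$ doublings, $M(u_1)\le e^{-K}+2\delta$ for some $u_1\le e^{C''K}$. The probability of the event is at most $M(u_1)+u_1e^{-CK}$. ∎

**Lemma 8.** *Let $s\in\{2,4\}$ and $y=(x,\rho\omega)\in\mathbb R^s\times\mathbb R^{m-s}$, with $x,\rho,\omega$ independent. Here $x$ has BG entries, $\omega$ is a uniform unit vector, and $\rho$ is the norm of $m-s$ independent entries that are either all BG or all $\mathcal N(0,1/\theta)$.*

*Let $\psi:\mathbb R^m\to\mathbb R^b$ be regular, and let $\psi_k$ be its degree-$k$ harmonic component on each sphere. Put $G(O)=\mathbb E\psi(Oy)$ and $G_k(O)=\mathbb E\psi_k(Oy)$. Let $\nu^2$ be the total variance of $\psi(Oy)$ over $y$ and Haar $O$. Then*

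$$\|G_4\|_2\le C\nu m^{-2}.\tag{9}$$

*For $\Lambda\le q\le m^{1/7}$, outside a set of Haar measure $2e^{-q}$,*

$$|\partial_{12}(G-G_4)|\le C\nu q^6m^{-3}+m^{-5}\quad(s=2),\tag{10}$$

$$|\partial_{12}\partial_{34}^2G|\le C\nu q^8m^{-4}+m^{-5}\quad(s=4).\tag{11}$$

*Proof.* **1. Vanishing components.** $G_k$ is a polynomial of degree $k$ in $O$, and $\Delta G_k=-k(k+m-2)G_k$. It vanishes for odd $k$, since $y$ is symmetric.

Along rotations in the planes $(1,2)$ and $(3,4)$, its frequencies $(k_1,k_2)$ satisfy $|k_1|+|k_2|\le k$. So each derivative multiplies its $L^2$ norm by at most $k$. The law of $y$ is invariant under quarter turns in both planes, so $k_1$ and $k_2$ are multiples of four. Therefore $\partial_{12}G_k=0$ for $k<4$, and $\partial_{12}\partial_{34}^2G_k=0$ for $k<8$.

It remains to bound $\sum_{k\ge r}\mathcal DG_k$, where $(\mathcal D,r)$ is $(\partial_{12},6)$ or $(\partial_{12}\partial_{34}^2,8)$.

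**2. Second moments.** The event $y=0$ contributes only a constant to $G$, and we ignore it. Let $z=x/|y|$, let $\omega'$ be an independent copy of $\omega$, and put

$$a_k(z)=\mathbb E_{\omega,\omega'}P_k\big(|z|^2+(1-|z|^2)\langle\omega,\omega'\rangle\big).$$

Condition on $(x,\rho)$ and use (8), then Minkowski's and the Cauchy–Schwarz inequalities. This gives

$$\|G_k\|_2^2\le\nu_k^2\,\mathbb Ea_k(z),\qquad\text{where }\nu_k^2=\mathbb E|\psi_k(Oy)|^2\text{ and }\sum_{k\ge1}\nu_k^2\le\nu^2 .$$

Since $\mathbb P(\rho^2\le cm)\le e^{-cm}$, we have $\mathbb E|z|^{2j}\le(Cj/m)^j$ for $1\le j\le\sqrt m$. The $j$th absolute moments of $\langle\omega,\omega'\rangle$ and $u$ are at most $(Cj/m)^{j/2}$. The last expression in (8) decreases in $k$, so

$$\mathbb Ea_k\le(Cj/m)^{j/2}\qquad\text{for }2\le j\le\min\{k,\sqrt m\}.\tag{12}$$

For $k\le100$ we need a better bound. For a unit $h\in\mathsf H_k$, the function $\bar h(z)=\mathbb E_\omega h(z,\sqrt{1-|z|^2}\,\omega)$ is a polynomial of degree at most $k$. It has $L^2$ norm at most one when $z$ consists of $s$ coordinates of a uniform unit vector. Under that law, $\sqrt mz$ has density at least $c$ on $[-1,1]^s$. Equivalence of norms on polynomials of bounded degree in $s$ variables gives $|\bar h(z)|\le C(1+\sqrt m|z|)^k$.

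The reproducing kernel gives $a_k(z)=\sup_h\bar h(z)^2/\dim\mathsf H_k$. Hence $\mathbb Ea_k\le Cm^{-k}$ for $k\le100$, which proves (9).

**3. Summation.** Let $j=\lceil2q\rceil$. For $k\le j$, (F2) gives $\|\mathcal DG_k\|_q\le2q^kk^3\|G_k\|_2$. Therefore

$$\Big\|\sum_{r\le k\le j}\mathcal DG_k\Big\|_q\le C\nu\sum_{r\le k\le100}q^km^{-k/2}+C\nu\sum_{100<k\le j}k^3\big(Cq(k/m)^{1/4}\big)^k .$$

Since $q(j/m)^{1/4}\le Cm^{-1/14}$, the right side is at most $C\nu q^rm^{-r/2}$. By Markov's inequality, $e$ times this bound is exceeded with probability at most $e^{-q}$.

For the tail $H=\sum_{k>j}G_k$, (12) gives $\|H\|_2\le\nu m^{-q/4}$. By regularity,

$$\|\mathcal DH\|_2^2\le\sum_{k>j}k^6\|G_k\|_2^2\le\|H\|_2\|\Delta^3G\|_2\le n^Cm^{-q/4}.$$

So $|\mathcal DH|>m^{-5}$ has probability at most $e^{-q}$. ∎

**Lemma 9.** *Let $x\in\mathbb R^m$ have BG entries. Let $\psi$ be regular with $\operatorname{Cov}(\psi(Ox))\preceq2I$ for all $O\in\mathrm O(m)$. Put $F(O)=\mathbb E\psi(Ox)$ and $F_{[k]}(O)=\mathbb E\psi_k(Ox)$. Then the covariance of $\psi(Ox)$ over $x$ and Haar $O$ is at most $3I$. Moreover, writing $o_i$ for the columns of $O$,*

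$$F_{[4]}(O)=\mathcal A\sum_io_i^{\otimes4},$$

*where $\mathcal A:(\mathbb R^m)^{\otimes4}\to\mathbb R^b$ is linear, its coordinates are symmetric traceless tensors, and $\|\mathcal A\|\le C$.*

*Proof.* By taking inner products with unit vectors of $\mathbb R^b$, it suffices to treat $b=1$. Let $\nu^2$ be the variance over $x$ and $O$.

Let $z,z'$ be independent copies of $x/|x|$ given $|x|$. Symmetry gives $\mathbb E\langle z,z'\rangle^2=1/m$, so (8) gives $\mathbb EP_k(\langle z,z'\rangle)\le3/m$ for $k\ge2$. As in Lemma 8, $\operatorname{Var}_OF\le3\nu^2/m$. Hence $\nu^2\le2+3\nu^2/m$, and $\nu^2\le3$.

Given $|x|$, the tensor $\mathbb Ex^{\otimes4}$ is a combination of $\sum_ie_i^{\otimes4}$ and the symmetrization of $I\otimes I$. A harmonic quartic is a traceless tensor and annihilates the latter. This gives the form of $F_{[4]}$.

Averaging $F$ over rotations of the last $m-2$ columns gives the function $G$ of Lemma 8 with $s=2$. Since $\partial_{12}F_{[4]}$ depends only on $o_1,o_2$, it equals $\partial_{12}G_4$. Up to sign it is $4\mathcal A(O^{\otimes4}\tau)$, where $\tau$ is the symmetric tensor of the harmonic polynomial $z_1^3z_2-z_1z_2^3$. By Schur orthogonality and (9),

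$$c\|\mathcal A\|^2/\dim\mathsf H_4\le\|\partial_{12}G_4\|_2^2\le Cm^{-4}.\qquad∎$$

The next lemma is the source of the linear growth in Theorem 3. At probability $e^{-q}$, the square of a quartic can grow like $q^4$. Here the growth is linear in $q$ once a single quadratic form is controlled.

**Lemma 10.** *Let $\mathcal A:(\mathbb R^m)^{\otimes4}\to\mathbb R^b$ have symmetric traceless coordinates and $\|\mathcal A\|\le C$, and let $b\ge n^2$. There is $W\succeq0$ with $\operatorname{tr}W\le1$ such that, for $1\le q\le\sqrt n$ and a uniform unit vector $v$, with probability at least $1-e^{-q}$,*

$$|\mathcal Av^{\otimes4}|^2\le Cbq\,m^{-4}(1+m\,v^{\mathsf T}Wv).$$

*Proof.* Rescale so that $\|\mathcal A\|\le1$. Let $B_4=\mathcal A^{\mathsf T}\mathcal A$, and let $B_j$ be its partial trace onto $j$ tensor factors. Each $B_j$ is positive semidefinite with trace at most $b$. Also $\|B_4\|\le1$ and $\|B_3\|\le m$, so $\|B_4\|_F^2\le b$ and $\|B_3\|_F^2\le mb$. Set $W=B_1/b$.

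Let $\Gamma(h)=\mathcal A(h,h,\cdot,\cdot)^{\mathsf T}\mathcal A(h,h,\cdot,\cdot)$, an $m^2\times m^2$ matrix. For standard Gaussian $h$, tracelessness makes every contraction of $\mathcal A$ with $k$ copies of $h$ a homogeneous chaos of order $k$. The product formula for second-order chaoses gives

$$\mathbb E\Gamma=2B_2,\qquad\mathbb E\|\Gamma-2B_2\|_F^2\le24\|B_4\|_F^2+32\|B_3\|_F^2 .$$

By Markov's inequality, the set of $h$ satisfying all of

$$|\mathcal Ah^{\otimes4}|^2+\|\mathcal A(h,h,h,\cdot)\|_F^2\le Cb,\quad\|\Gamma(h)-2B_2\|_F\le C\sqrt{mb},\quad h^{\mathsf T}Wh\le C,\quad|h|^2\le Cm$$

has Gaussian measure at least $1/2$.

Realize $g=\sqrt mv$ by normalizing a Gaussian vector. Apply Gaussian concentration to the norm and to the distance from this set. With probability at least $1-e^{-q}$, we get $g=h+w$ with $h$ in the set and $|w|\le C\sqrt q$. Then $w^{\mathsf T}Ww\le C(1+g^{\mathsf T}Wg)$.

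Expand $\mathcal A(h+w)^{\otimes4}$. The terms with $0,1,3,4$ copies of $w$ have squared norms at most $Cb$, $Cbq$, $Cmq^3$, $Cq^4$, respectively. Each is at most $Cbq$. For the remaining term,

$$|\mathcal A(h,h,w,w)|^2\le2\|\mathcal A(w,w,\cdot,\cdot)\|_F^2+C\sqrt{mb}\,q^2\le2|w|^2\,b\,w^{\mathsf T}Ww+Cbq .$$

Thus $|\mathcal Ag^{\otimes4}|^2\le Cbq(1+g^{\mathsf T}Wg)$. ∎

## Appendix B: Proof of Theorem 2

**1. One round.** Fix $l$ and omit it from the notation. Write $M^{(t)}=\mathcal TM^{(t-1)}+E_t$ and $r_t=\|M^{(t)}\|_F$, and put $\alpha=Cn\log n\sqrt{R/p}$. We claim that, with conditional probability $1-Cn^{-9}$,

$$\|E_t\|\le\alpha r_{t-1}/\sqrt n,\qquad\|\mathcal TE_t\|=\max_i|d_i^{\mathsf T}E_td_i|\le\alpha r_{t-1}/n.\tag{13}$$

For $\|M\|_F=1$, the Hanson–Wright inequality bounds the $L^k$ norm of $Q=\langle M,yy^{\mathsf T}-I\rangle$ by $Ck$.

In the sample model, use the matrix Rosenthal inequality [24, Thm. A.1]. After symmetrization, it states that independent centered symmetric $n\times n$ matrices satisfy, for $k\ge2\log n$,

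$$\Big(\mathbb E\Big\|\sum_jX_j\Big\|^k\Big)^{1/k}\le C\sqrt k\,\Big\|\sum_j\mathbb EX_j^2\Big\|^{1/2}+Ck\big(\mathbb E\max_j\|X_j\|^k\big)^{1/k}.$$

The matrix $X=Q(yy^{\mathsf T}-I)$ has $\|\mathbb EX^2\|\le Cn$ and $(\mathbb E\|X\|^k)^{1/k}\le Ckn$ for $k=10\log n$. For the scalar $d_i^{\mathsf T}Xd_i$, the corresponding bounds are $C$ and $Ck^2$. The batch has at least $n^2$ samples, so the variance terms dominate. Markov's inequality gives (13).

In the Gaussian model, the bound $\mathbb EQ^4\le C$ shows that $(\Phi_{M_l}/\|M_l\|_F)_{l\le L}/(C\sqrt L)$ is admissible. After rescaling and symmetrizing the answer, $E_t$ is $Cr_{t-1}\sqrt{L/p}$ times a symmetrized standard Gaussian matrix. Again (13) follows.

**2. Iteration.** With probability $1-n^{-3}$, we have $r_0\le2n$ and $\|\mathcal TM^{(0)}\|\le C\sqrt{\log n}$. Let $u_t=\|\mathcal TM^{(t)}-\mathcal TM^{(0)}\|$. Since $\mathcal T^2=\mathcal T$,

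$$u_t\le\frac\alpha n\sum_{s<t}r_s,\qquad r_t\le\sqrt n\,\big(C\sqrt{\log n}+u_{t-1}\big)+\alpha r_{t-1}.$$

The assumption on $p$ gives $\alpha\le c\varepsilon n^{-1/(2R)}/\sqrt{\log n}$. By induction, $u_t\le5\alpha$ and $r_t\le C\sqrt{n\log n}+2n\alpha^t$. Therefore

$$\|M^{(R)}-\mathcal TM^{(0)}\|\le u_{R-1}+\|E_R\|\le C\alpha\sqrt{\log n}+2\alpha^R\sqrt n\le\varepsilon.\tag{14}$$

If nodes know each average only to within $\varepsilon n^{-7}$ in Frobenius norm, follow one node's copy. The statistic is linear in $M$, and the batch average of its operator norm is at most $n^5$ with probability $1-Cn^{-3}$. Disagreement then adds at most $C\varepsilon n^{-2}$ to each $E_t$ in Frobenius norm, which does not affect (14).

**3. Rounding.** The vectors $w_i=(d_i^{\mathsf T}M_l^{(0)}d_i)_{l\le L}$ are independent and standard Gaussian. With probability $1-n^{-2}$, all $|w_i|/\sqrt L$ lie in $[0.98,1.02]$ and all pairwise cosines are at most $0.02$ in absolute value.

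By (14), $H(z)$ is within $\varepsilon$ of the matrix with eigenvectors $d_i$ and eigenvalues $\langle z,w_i\rangle/(|z|\sqrt L)$. Take $\varepsilon\le\gamma/4$. By the Davis–Kahan theorem, any vector passing the gap test is within $C\varepsilon$ of some $\pm d_i$.

Fix $i$ and put $\tau=\sqrt{2\log n}$. The component of $z$ along $w_i$ lies in $[1.4\tau,1.5\tau]$ with probability at least $cn^{-1.96}/\tau$. Given this, with probability at least $1/2$, we have $|z|\le2\sqrt L$ and the orthogonal part of $z$ has component at most $\tau$ along every $w_j$. The $i$th unperturbed eigenvalue then exceeds the others by at least

$$(0.98\cdot1.4-1.02\cdot1.03)\,\tau/(2\sqrt L)\ge3\gamma .$$

So the trial passes the gap test and finds $d_i$. The $n^2$ trials find every atom except with probability $n\exp(-n^{0.03})$, and the inner-product test removes duplicates.

Taking the polar factor at most doubles the Frobenius distance to the signed permutation of $D$. For unit vectors, $1-\langle u,v\rangle^4\le2|u-v|^2$. Hence $\operatorname{err}\le C\varepsilon^2$. ∎

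## Appendix C: Proof of Theorem 3

**1. The posterior.** Apart from the Gaussian factors, the likelihood of $\mathcal H_t$ contains one factor for each revelation decision. A decision to reveal $i$ contributes a function of the revealed atom $d_i$. By (5), the decisions to keep atoms in round $s\le t$ contribute

$$\exp\big(-(n/\Lambda)\operatorname{tr}(W_s\Pi_s)\big),\qquad\Pi_s=I-\sum_{i\notin I_s}d_id_i^{\mathsf T}.$$

All these factors are determined by $\mathcal H_t$, which proves (6). The skew-symmetric score matrix is therefore

$$S^{(t)}_{ij}=\partial_{ij}\log f_t(D)=\sqrt p\sum_{s\le t}\langle\xi_s,\partial_{ij}F_s(D)\rangle,\qquad i,j\in I_t.\tag{15}$$

Put $q_t=K_t\Lambda^2$. By (4), $q_R\le n/\Lambda$. Also $q_{R-1}\le n^{1/8}$ in general, and $q_{R-1}\le\sqrt n$ in the quartic case.

**2. Transfer from Haar measure.** Given $\mathcal H_t$, choose the following independently of $D$:

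- sets $J\subset J'\subset I_t$ with $|J|\le4$ and $|J'|\ge\theta n/4$;
- independently of these sets, a rotation $O$ of the hidden columns whose law is invariant under conjugation by diagonal sign matrices ($O=I$ is allowed).

Condition on $\mathcal H_t$, these choices, and the orbit of $DO$ under rotations of the columns in $J'$. Suppose that, on each orbit, an event $\mathcal B$ depends only on the columns in $J$ and has Haar measure at most $Cne^{-q_t}$. We claim that

$$\mathbb P(\mathcal B)\le n^C(\delta_t+e^{-\Lambda}).\tag{16}$$

The score of $DO$ is $O^{\mathsf T}S^{(t)}O$, whose $k$th row has norm $|\sum_lO_{lk}S^{(t)}e_l|$. Multiplying the $O_{lk}$ by independent signs does not change the law of this norm. On (7), Hoeffding's inequality for vectors bounds its square by $C\Lambda nK_t$, except with probability $e^{-\Lambda}$.

On the exceptional event, (15) and regularity bound the score by $n^C\sum_s|\xi_s|$. Gaussian tails then bound its expectation over that event by $n^C(\delta_t+e^{-\Lambda})$. Apply Lemma 7 on each orbit with $K=C\Lambda K_t=o(q_t)$, and average. This proves (16).

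We now prove (7) by induction. It holds surely at $t=0$. Fix $t\ge1$, and write $q=q_{t-1}$ and $F=F_t$. We work on the $\mathcal H_{t-1}$-measurable event $|I_{t-1}|\ge n/2$, whose complement has probability at most $\delta_{t-1}$. Off this event set $W_t=0$. Call an event *unlikely* if its probability is at most $n^C(\delta_{t-1}+e^{-\Lambda})$. The constants below do not depend on $t$.

On the span of the hidden atoms, define

$$\psi(y)=\mathbb E\,\phi_t\Big(y+\sum_{i\notin I_{t-1}}x_id_i\Big).$$

This function is determined by $\mathcal H_{t-1}$. It satisfies the hypotheses of Lemma 9, since conditional expectation reduces covariance. Let $\mathcal A$ and $F_{[4]}$ be given by that lemma, and let $W_t$ be given by Lemma 10.

**3. Reduction to the quartic part.** We show that, outside an unlikely event,

$$|\partial_{ij}F(D)-\partial_{ij}F_{[4]}(D)|\le C\Lambda\sqrt b\,n^{-2}\qquad\text{for all }i,j\in I_{t-1}.\tag{17}$$

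For quartic statistics the left side is zero, so assume $q\le n^{1/8}$.

Fix $i,j$, and let $G$ be the average of $F$ over rotations of the other hidden columns. As in Lemma 9, $\partial_{ij}G_4=\partial_{ij}F_{[4]}$ and $\nu^2\le3b$. By (10) and (16), outside an unlikely event,

$$|\partial_{ij}G(D)-\partial_{ij}F_{[4]}(D)|\le C\sqrt b\,q^6n^{-3}.\tag{18}$$

To compare $F$ with $G$, let $O_u$ be Brownian motion on the rotations of those other columns, with generator $\sum_{k<l}\partial_{kl}^2$. These rotations commute with $\partial_{ij}$. The heat equation and (F4) give

$$|\partial_{ij}(F-G)(D)|\le\int_0^{\Lambda/n}\sum_{k<l}\mathbb E_{O_u}|\partial_{ij}\partial_{kl}^2F(DO_u)|\,du+n^Ce^{-c\Lambda}.\tag{19}$$

Fix $k,l$, and put $J=\{i,j,k,l\}$ and $D'=DO_u$. Condition the coefficient vector on its support $\Omega$ within $I_{t-1}\setminus J$. This writes $F=\mathbb E_\Omega G^\Omega$. Except with probability $e^{-cn}$, we have $|\Omega|\ge\theta n/4$. The coefficients on $\Omega$ are isotropic Gaussian. So on each orbit under rotations of the columns in $J'=J\cup\Omega$, the function $G^\Omega$ has the form in Lemma 8 with $s=4$. Denote its variance parameter by $\nu_\Omega^2$.

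We check that $\mathbb E_\Omega\nu_\Omega^2\le Cb$ for every $D'$. Let $v_\Omega$ be the total variance of $\psi$ when exactly the coefficients in $J'$ are active. The law of total variance gives $\theta^4\,\mathbb E_\Omega v_\Omega\le2b$.

Both $v_\Omega$ and $\nu_\Omega^2$ are variances under spherical laws on the same subspace. Under the first, $\theta|y|^2$ is chi-squared with $|J'|$ degrees of freedom. Under the second, it is a mixture of chi-squared laws with between $|J'|-4$ and $|J'|$ degrees. The ratio of the second density to the first is at most $C$ where $\theta|y|^2\ge|J'|/2$. For $|\Omega|\ge\theta n/4$, the remaining region has probability $e^{-cn}$. Regularity then gives $\nu_\Omega^2\le Cv_\Omega+1$, and also makes smaller supports negligible. The claim follows.

By (11) and (16), outside an unlikely event in the joint space of $(\mathcal H_{t-1},D,O_u,\Omega)$,

$$|\partial_{ij}\partial_{kl}^2G^\Omega(D')|\le C\nu_\Omega q^8n^{-4}+Cn^{-5}.$$

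The left side is always at most $n^C$. So the exceptional contribution to (19) has expectation at most $n^C(\delta_{t-1}+e^{-\Lambda})$. By Markov's inequality, it is unlikely to exceed $n^{-5}$. The rest of (19) is at most

$$C\,\frac\Lambda n\,n^2\sqrt b\,q^8n^{-4}\le C\Lambda\sqrt b\,n^{-2}.$$

Together with (18) and a union bound over $i,j$, this proves (17).

**4. The quartic part.** Put $v_\alpha=d_i\cos\alpha+d_j\sin\alpha$. The function $\chi(\alpha)=\mathcal A(v_\alpha^{\otimes4}+v_{\alpha+\pi/2}^{\otimes4})$ has only the frequencies $0$ and $\pm4$. Hence

$$|\partial_{ij}F_{[4]}|=|\chi'(0)|=2\,|\chi(\pi/8)-\chi(-\pi/8)|.$$

Under Haar measure each $v_\alpha$ is uniform. Moreover $v_\alpha^{\mathsf T}W_tv_\alpha\le d_i^{\mathsf T}W_td_i+d_j^{\mathsf T}W_td_j$. Apply Lemma 10 to the four vectors involved, and use (16) and (17). Outside an unlikely event, for all $i,j\in I_{t-1}$,

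$$|\partial_{ij}F(D)|^2\le Cbq\,n^{-4}\big(\Lambda^2+n\,d_i^{\mathsf T}W_td_i+n\,d_j^{\mathsf T}W_td_j\big).\tag{20}$$

**5. The update.** Given $D$ and the past, the expected number of newly revealed atoms is at most $(n/\Lambda)\operatorname{tr}W_t\le n/\Lambda$. The number exceeds $2n/\Lambda$ with probability at most $e^{-n/(3\Lambda)}$.

By (5), an atom with $n\,d_i^{\mathsf T}W_td_i>\Lambda^2$ stays hidden with probability at most $e^{-\Lambda}$. So, outside an unlikely event, (20) gives

$$p\,|\partial_{ij}F(D)|^2\le C\lambda\Lambda^4K_{t-1}\qquad\text{for all }i,j\in I_t .$$

The noise $\xi_t$ is independent of $(D,\mathcal H_{t-1},I_t)$. By (15) and the Gaussian tail bound, outside an unlikely event,

$$|S^{(t)}_{ij}|\le\sqrt{K_{t-1}}+C\sqrt{\lambda\Lambda^5K_{t-1}}\le\sqrt{K_t}\qquad\text{for all }i,j\in I_t .$$

Thus $\delta_t\le n^C(\delta_{t-1}+e^{-\Lambda})$, which gives the stated bound. ∎

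## Appendix D: Proof of Theorem 4

Replace each statistic by its convolution with $\mathcal N(0,n^{-2a-42}I)$. By (1), the new statistic is smooth and regular. It differs from the old one by at most $n^{-20}$ in $L^2(P_{D'})$ for every $D'$, so its covariance is at most $2I$. Polynomial degree does not increase. Since $p\le n^3$ and $R\le\log n$, the law of the answers changes by at most $n^{-10}$ in total variation. We may therefore use Theorem 3.

The output $\hat D=[\hat d_1,\dots,\hat d_n]$ is $\mathcal H_R$-measurable. If $|I_R|\ge n/2$, then for each hidden $i$ the event

$$\max_k\langle\hat d_k,d_i\rangle^2>Cq_R/n$$

has Haar measure at most $2ne^{-q_R}$. By (16), none of these events occurs and (7) holds, except with probability $n^{C\log n}e^{-\Lambda}$.

Each hidden atom then contributes at most $Cq_R/n\le C/\Lambda$ to $\|\hat D^{\mathsf T}D\|_4^4$. There are at most $2Rn/\Lambda$ revealed atoms, and each contributes at most one. Hence $1-\operatorname{err}(\hat D)\le C/\log^2n$. ∎

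## Appendix E: Proof of Theorem 6

Let $\mathcal E=\frac1p\sum_kx_k^{\otimes4}-\mathbb Ex^{\otimes4}$, where $x_k$ is the coefficient vector of sample $k$. For a unit vector $w$, the tail bound for sums of sub-Weibull variables of order $1/2$ [25, Thm. 3.1] gives

$$|\mathcal E(w,w,w,w)|\le C\big(\sqrt{u/p}+u^2/p\big)$$

with probability $1-2e^{-u}$. A net argument with $u=Cn$ and polarization bound the multilinear norm of $\mathcal E$ by $C(1/n+n^2/p)$, with probability $1-e^{-n}$. Fix such data, and set $\beta=(\log n)/n+n^2/p$.

For $U_t=A^{(t)}D$, iteration (3) reads

$$U_{t+1}=\mathcal P\big(U_t+\tfrac\kappa3U_t^{\circ3}+\tfrac13E(U_t)\big),$$

where $E$ applies $w\mapsto\mathcal E(w,w,w,\cdot)$ to each row.

Let $[U]$ be $U$ with entries clipped at $\pm C_0\sqrt{(\log n)/n}$. The map $\Psi(U)=\frac\kappa3[U]^{\circ3}+\frac13E(U)$ is $C_1\beta$-Lipschitz on $\mathrm O(n)$, with $C_1$ depending on $C_0$. Let $\Pi$ be the Frobenius projection onto $\{\|M\|\le C_2\beta\}$, and define

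$$\tilde U_0=U_0,\qquad\tilde U_{t+1}=\mathcal P\big(\tilde U_t+\Pi\Psi(\tilde U_t)\big).$$

The constants are chosen in the order $C_0,C_1,C_2,c$. If $C_2\beta>1/2$, only $t=0$ is in the stated range, and (F1) proves the claim. Otherwise use Li's inequality [26] for invertible matrices:

$$\|\mathcal P(M)-\mathcal P(M')\|_F\le\frac{2\|M-M'\|_F}{\sigma_n(M)+\sigma_n(M')}.$$

It shows that one step is Lipschitz with constant $(1+C_1\beta)/(1-C_2\beta)$. So $\tilde U_t$ is a 2-Lipschitz function of $U_0$ for $t\le c/\beta$.

Every map above commutes with sign changes of rows. Changing the signs of two rows preserves Haar measure on each component of $\mathrm O(n)$. Hence $\tilde U_t$ and $\Psi(\tilde U_t)$ have mean zero on each component.

Apply (F1) to the entries of $\tilde U_t$, and to $u^{\mathsf T}\Psi(\tilde U_t)v$ for $u,v$ in a net of the sphere. For $C_0$ and $C_2$ large, with probability $1-n^{-2}$, neither the clipping nor $\Pi$ acts at any $t\le c/\beta$. Then $U_t=\tilde U_t$, and

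$$\tfrac1n\|U_t\|_4^4\le\max_{i,j}(U_t)_{ij}^2\le C_0^2(\log n)/n.\qquad∎$$
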